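# The Price of Truthful Exploration in Assured Accuracy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester hires, for each of $T$ tasks, a set of workers of unknown qualities that must meet a target accuracy. When the workers' costs are public, the least possible regret on an instance is $(V+o(1))\ln T$ for an explicit constant $V$. We ask how much larger the regret must be when the costs have to be elicited. The answer is a factor of $\tilde\Theta(k^2)$, where $k$ is the number of workers outside the optimal set. For every monotone continuous error function, we give a mechanism that is truthful in expectation and has regret at most $(9k^2V+o(1))\ln T$. Conversely, for some error functions, every truthful mechanism loses a factor $\Omega(k^2/\log^3k)$, however it randomizes and whatever it pays. A factor $\Omega(\sqrt k)$ is unavoidable already under a knapsack accuracy constraint. Thus the monotonicity that truthfulness demands, which does not affect the order of regret in the classical bandit problem, has a polynomial price here.

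## 1 Introduction

Consider a clinic that sends each scan to a panel of outside readers. It has found a panel that is accurate enough, but a cheaper panel containing some untried readers might also do. The clinic could test the newcomers by hiring everybody for a while. It is often far cheaper to let a newcomer stand in for some regular members, in a panel that is still safe and costs only slightly more.

When the readers quote their own fees, this economy affects their incentives. The quotes determine which panels are cheap enough to be worth ruling out. That determines who is tested, and hence who is displaced. A reader may therefore obtain *more* work by quoting a *higher* fee, and no payment rule can make such a policy truthful.

Jain, Gujar, Bhat, Zoeter and Narahari [1] introduced the Assured Accuracy Bandit (AAB) to model such problems. Their mechanism CCB-S secures truthfulness by hiring every worker until exploration ends. They note the expense, reduce it for one greedy knapsack algorithm, and leave general error functions open. Their lower bound does not involve incentives. So it remains to ask how much of the expense is necessary:

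> *By what factor does truthfulness increase the least achievable regret of an instance?*

### 1.1 Contributions

**Non Strategic Version**

- We identify the benchmark: the optimal regret is $(V+o(1))\ln T$ (Theorems 3.1 and 4.1). This part adapts standard methods.

**Strategic Version**

- We design a truthful mechanism, PV-S, with regret at most $(9k^2V+o(1))\ln T$ for every error function (Theorem 5.1). The corresponding factor for CCB-S is unbounded already with three workers (Section 6.1).
- We show that the exponent 2 is optimal: a factor $\Omega(k^2/\log^3 k)$ can be unavoidable (Theorem 5.2). This example has exponentially many workers in the optimal set. With only $n=3k+1$ workers in all, a factor $\Omega(n)$ is unavoidable.
- For a knapsack constraint, the form to which [1] reduces majority voting, a factor $\Omega(\sqrt n)$ is unavoidable (Theorem 6.1).

The regret bounds concern a fixed instance as $T\to\infty$. Truthfulness is exact for every $T$ and holds in expectation over the labels. This is weaker than the ex-post notion of [1], so the lower bounds cover ex-post truthful mechanisms too.

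**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat public and private costs. Section 6 gives two examples, and Section 7 lists open questions.

## 2 Related Work

**Learning in Crowdsourcing.** The AAB framework has been followed by work on jobs with deadlines [2] and on objectives that depend on the qualities [3]. To our knowledge, this line of work has not compared the best truthful regret of an instance with its best non strategic regret.

**MAB Algorithms.** Our constant $V$ is the value of a Graves–Lai program [4]. Such programs are well understood for combinatorial semi-bandits with a known feasible family [5, 6]. Instance-dependent bounds under unknown constraints appear in [7, 8]. The three-stage design of Section 4 follows a known pattern, used for example by Lattimore and Szepesvári [9]. None of these works involves private costs.

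**MAB Mechanisms.** Deterministic ex-post truthful bandit mechanisms suffer regret $\Omega(T^{2/3})$ [10, 11]. Babaioff, Kleinberg and Slivkins [12] showed that the obstacle there is the computation of payments. Randomization removes it, and UCB1 is itself monotone in expectation. Hu and Simchi-Levi [13] recently obtained nearly minimax regret with a monotone rule even for adversarial rewards. Tradeoffs for a restricted class of procurement payments are studied in [14]. Our lower bounds arise from monotonicity alone, so no payment scheme avoids them.

**Techniques from Mechanism Design.** We use the monotonicity characterization of Myerson and of Archer and Tardos [15], and our payments are a finite-grid variant of those in [12]. Geometric rounding is a familiar route to monotonicity in scheduling [16]. Absorbing small incentive errors in a strictly truthful component goes back at least to [17]. Our symmetrization arguments resemble those for cross-monotonic cost sharing [18]. We have not seen the reserve rule of Section 5.2 or the amplification in Theorem 5.2(b) elsewhere.

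## 3 The Model

There is a set $\mathcal N$ of $n$ workers, with unknown qualities $q\in Q=[1/2,1)^n$ and costs $c\in[0,1]^n$. For each of $T$ tasks the requester, who knows $T$, hires a set $S^t$ at cost $C(S^t)=\sum_{i\in S^t}c_i$. Each hired worker $i$ is correct independently with probability $q_i$. The requester then learns who was correct.

### 3.1 Error Probability Function

The known function $f_S(q)$ is continuous and nonincreasing in $q$, and depends only on the qualities of the members of $S$. A set is *feasible* if $f_S(q)<\alpha$, and $\mathcal F(q)$ denotes the family of feasible sets. As in [1], the full pool is feasible, so $q$ lies in
$$\Theta=\{q\in Q:\mathcal N\in\mathcal F(q)\}.$$

Let $S^*$ be a cheapest feasible set. We call its members *insiders* and the other $k=n-|S^*|$ workers *outsiders*. The *gap* of a set $S$ is $g(S)=C(S)-C(S^*)$.

### 3.2 Assurance and Regret

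The regret is $R_T(q,c)=\mathbb E\sum_t g(S^t)$. Fix a confidence parameter $\mu\in(0,1]$.

**Definition 3.1 (Admissible Algorithm).** An algorithm is *admissible* if, for all $q\in\Theta$ and all $c$:

- the expected total number of tasks given to infeasible sets is at most $\mu$;
- $R_T(q,c)=o(T^a)$ for every $a>0$.

The first condition implies the per-task guarantee of [1] at level $\mu$, and follows from that guarantee at level $\mu/T$. Under it, a fixed penalty per violated task changes the regret by $O(1)$.

**Definition 3.2 (Regular Instance).** An instance $(q,c)$ with $q\in\Theta$ is *regular* if:

- $f_S(q)\ne\alpha$ for all $S$, which is the $\Delta$-separation of [1];
- no set $S\neq S^*$ that is feasible for some profile in $Q$ has gap zero.

### 3.3 Lower Bound on the Regret

Fix a regular instance. Hiring $S^*$ cannot distinguish $q$ from the profiles in
$$\Lambda=\{\lambda\in\Theta:\ \lambda_i=q_i\text{ for } i\in S^*,\ \text{and } g(S)<0\text{ for some }S\in\mathcal F(\lambda)\}.$$

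A *plan* $\eta$ assigns nonnegative weights to the feasible sets other than $S^*$. Its *cost* is $\sum_S\eta_Sg(S)$, and it samples worker $j$ in the amount $x_j(\eta)=\sum_{S\ni j}\eta_S$. It is *sufficient* if
$$\sum_{j\notin S^*}x_j(\eta)\,\mathrm{kl}(q_j,\lambda_j)\ge1\qquad\text{for all }\lambda\in\Lambda,$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Let $V(q,c)$ be the infimum of the costs of sufficient plans. It is finite, since $\mathcal N$ is feasible and $\Lambda$ is bounded away from $q$.

Let $n_S$ be the number of tasks given to $S$.

**Theorem 3.1.** *Suppose an admissible algorithm has $R_T\le(v+o(1))\ln T$ on a regular instance, along some sequence of horizons. Then along a subsequence, $(\mathbb E n_S/\ln T)_{S\ne S^*}$ converges to a sufficient plan of cost at most $v$. In particular, $\liminf R_T/\ln T\ge V$.*

**Proof.** Infeasible sets have $\mathbb En_S\le\mu$, and feasible sets other than $S^*$ have positive gaps. So the vector is bounded, and a subsequence converges to a plan $\eta$ of cost at most $v$.

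Let $\lambda\in\Lambda$ and $E=\{n_{S^*}\ge T/2\}$. Then $\mathbb P_q(E)\to1$. Under $\lambda$ the set $S^*$ is feasible but not optimal, so $\mathbb P_\lambda(E)=o(T^{a-1})$ for every $a>0$. The standard change-of-measure inequality [19] gives
$$\sum_j\sum_{S\ni j}\mathbb E_q[n_S]\,\mathrm{kl}(q_j,\lambda_j)\ \ge\ \mathrm{kl}(\mathbb P_q(E),\mathbb P_\lambda(E))\ \ge\ \mathbb P_q(E)\ln\frac1{\mathbb P_\lambda(E)}-\ln2 .$$
Dividing by $\ln T$ and passing to the limit shows that $\eta$ is sufficient. $\square$

## 4 Non Strategic Version

We describe an algorithm, Plan and Verify, in a form that will also serve for private costs. It takes a cost vector $b$ and ranks the sets by $b(S)=\sum_{i\in S}b_i$, breaking ties in a fixed order. Put
$$\ell=\ln T,\qquad r=\ell^{-1/8},\qquad m=\lceil\sqrt\ell\,\rceil,\qquad M=\lceil\ell^2\rceil,$$
and let $B(u,s)=\{v\in Q:\|v-u\|_\infty\le s\}$.

A quantity is *negligible* if it is $O(\ell^{-a})$ for every $a$, with constants depending only on $n$ and $a$. For $T$ below a threshold depending only on $n$ and $\mu$, we simply hire $\mathcal N$ throughout.

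### 4.1 The PV-NS Algorithm

> **Algorithm 1 (Plan and Verify)**
>
> 1. **Pilot.** Hire $\mathcal N$ for $m$ tasks, and let $\hat q$ be the vector of success rates. The pilot is *clear* if $B(\hat q,9r)$ is nonempty and $\mathcal F(\cdot)$ equals a single family $\hat{\mathcal F}\ni\mathcal N$ on it. If so, let $\hat S$ be the first set of $\hat{\mathcal F}$. Otherwise go to Stage 3.
> 2. **Verification.** Choose an integer plan $\eta$ on $\hat{\mathcal F}\setminus\{\hat S\}$ with $x(\eta)\in K$, where $K$ is defined below. Hire $\mathcal N$ for $m$ tasks, $\hat S$ for $M$ tasks, and each $S$ for $\eta_S$ tasks. If every worker $i$ has a success rate within $2r$ of $\hat q_i$ in this stage, *accept* $\hat S$ as the final set. Otherwise go to Stage 3.
> 3. **Fallback.** Hire $\mathcal N$ for $M$ tasks, obtaining success rates $\tilde q$. The final set is $\tilde S$, the first among $\mathcal N$ and the sets that are feasible throughout $B(\tilde q,5r)$.
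>
> The final set receives all remaining tasks.

To define $K$, let $\hat\Lambda$ consist of the profiles $\lambda\in Q$ such that:

- $|\lambda_i-\hat q_i|\le3r$ for all $i\in\hat S$;
- some set ranked before $\hat S$ is feasible throughout $B(\lambda,4r)$.

Put $\kappa_j(\lambda)=\min\{\mathrm{kl}(u,\lambda_j):u\in[0,1],\ |u-\hat q_j|\le2r\}$ and
$$K=\Big\{x\in\mathbb R_+^{\mathcal N\setminus\hat S}:\ \sum_{j\notin \hat S}x_j\kappa_j(\lambda)\ge\ell+\sqrt\ell\ \text{ for all }\lambda\in\hat\Lambda\Big\}.$$

The set $K$ is closed upwards, and it contains $(M,\dots,M)$. Indeed, each $\lambda\in\hat\Lambda$ lies outside $B(\hat q,9r)$, so by Pinsker's inequality some $j\notin\hat S$ has $\kappa_j(\lambda)\ge2(7r)^2$.

The algorithm **PV-NS** takes $b=c$ and chooses the cheapest plan with $x(\eta)\in K$ and all $\eta_S\le M$. The next two lemmas hold for *any* choice of plan with $x(\eta)\in K$ and total weight $O(\ell^2)$.

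Call the pilot *accurate* if $\|\hat q-q\|_\infty\le r$. For the analysis we draw $\tilde q$ in advance, so that $\tilde S$ is defined even when Stage 3 is not run.

**Lemma 4.1.** *For all $q\in\Theta$ and all $b$, the following hold.*

*(a) The pilot is inaccurate with negligible probability. Given a clear and accurate pilot, Stage 2 rejects with negligible probability, and $\mathbb P(\tilde S\ne\hat S)\le T^{-2}$.*

*(b) Given any pilot, the final set differs from $\tilde S$ with probability at most $e^{-\sqrt\ell}/T$.*

*(c) The expected number of tasks given to infeasible sets is negligible.*

**Proof.** By Hoeffding's inequality, the first two probabilities in (a) are at most $2ne^{-2mr^2}$, which is negligible. Likewise the event $\mathcal G=\{\|\tilde q-q\|_\infty\le r\}$ fails with probability at most $T^{-2}$.

Part (b) is trivial for an unclear pilot. For a clear pilot there are three cases.

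- *Some $i\in\hat S$ has $|q_i-\hat q_i|>3r$.* Acceptance requires a deviation of more than $r$ over at least $M$ samples. This has probability at most $T^{-2}$.
- *$q\in\hat\Lambda$.* By independence and Chernoff's bound, acceptance has probability at most $\prod_{j\notin\hat S}e^{-x_j(\eta)\kappa_j(q)}\le e^{-\sqrt\ell}/T$.
- *Neither holds.* On $\mathcal G$ we have $B(q,4r)\subseteq B(\tilde q,5r)$, so no set ranked before $\hat S$ is a candidate in Stage 3. Each point of $B(\tilde q,5r)$ agrees on $\hat S$ with a point of $B(\hat q,9r)$, so $\hat S$ is a candidate. Hence $\tilde S=\hat S$ on $\mathcal G$.

This proves (b). A clear and accurate pilot has $\hat{\mathcal F}=\mathcal F(q)$ and falls under the third case, which completes (a).

For (c), the $O(\ell^2)$ tasks of Stages 1–3 use feasible sets unless the pilot is inaccurate. The set $\tilde S$ is feasible on $\mathcal G$, so (b) handles the remaining tasks. $\square$

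### 4.2 Regret Analysis of PV-NS

**Lemma 4.2.** *Fix $q\in\Theta$ and $c$, and suppose $b\to c$ as $T\to\infty$. Then $R_T=O(\ell^2)$. If the instance is regular, $\eta^*$ is a sufficient plan and $\varepsilon>0$, then for large $T$:*

*(a) every accurate pilot is clear, with $\hat{\mathcal F}=\mathcal F(q)$, $\hat S=S^*$ and $(1+\varepsilon)\ell\,x(\eta^*)\in K$;*

*(b) $R_T$ is at most $O(\sqrt\ell)$ plus the largest cost of a plan chosen after an accurate pilot.*

**Proof.** For large $T$, each set in $\mathcal F(q)$ is feasible throughout $B(q,6r)$. So on $\mathcal G$ the set $\tilde S$ is the first in $\mathcal F(q)$, and it is optimal for $c$. By Lemma 4.1(b), the final set contributes $o(1)$ to the regret. Hence $R_T=O(\ell^2)$.

(a) The first three assertions follow from regularity and continuity. For the last, take $\lambda\in\hat\Lambda$ and a set $S$ that witnesses this. By regularity, $g(S)<0$ for large $T$.

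Replace $\lambda_i$ by $q_i$ for each insider. This moves $\lambda$ by at most $4r$, so $S$ stays feasible. Then replace $\lambda_j$ by $\max(\lambda_j,q_j)$ for each outsider. By monotonicity of $f$, the resulting profile lies in $\Lambda$. Therefore
$$\sum_{j\notin S^*}x_j(\eta^*)\,\mathrm{kl}(q_j,\lambda_j)\ge1.$$

Now $\mathrm{kl}(u,\lambda_j)$ equals $u\ln\frac1{\lambda_j}+(1-u)\ln\frac1{1-\lambda_j}$ minus the entropy of $u$. Since $0<q_j<1$, and $|u-q_j|\le3r$ in the definition of $\kappa_j$, we get
$$\kappa_j(\lambda)\ge(1-o(1))\,\mathrm{kl}(q_j,\lambda_j)-o(1)$$
uniformly in $\lambda$. Thus $\sum_jx_j(\eta^*)\kappa_j(\lambda)\ge1-o(1)$, which proves (a).

(b) By Lemma 4.1(a), inaccurate pilots and rejections add a negligible amount to the regret of Stages 1–3. Otherwise these stages incur the cost of the plan plus at most $2mn$. $\square$

**Theorem 4.1.** *PV-NS is admissible, and $R_T/\ln T\to V$ on every regular instance.*

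**Proof.** Admissibility follows from Lemmas 4.1(c) and 4.2. For large $T$, after an accurate pilot, the plan with weights $\lceil(1+\varepsilon)\ell\eta^*_S\rceil$ is among those that PV-NS compares. Since $\eta^*$ and $\varepsilon$ are arbitrary, $\limsup R_T/\ell\le V$. Theorem 3.1 gives the reverse inequality. $\square$

## 5 Strategic Version

### 5.1 The Model

Each worker now submits a bid in $[0,1]$ before the first task. His utility is his payment minus $c_i$ times his number of tasks.

**Definition 5.1 (Truthfulness).** A mechanism is *truthful* if, for every $T$, every $q\in\Theta$ and all bids of the others, bidding $c_i$ maximizes the expected utility of worker $i$.

In a truthful mechanism, a worker's expected number of tasks is nonincreasing in his bid [15]. This follows by adding the two incentive constraints for a pair of costs.

Choosing the cheapest plan from a fixed family would respect this requirement. The difficulty is that the family, which is determined by $K$, changes with the bids.

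### 5.2 The PV-S Mechanism

We buy samples in lots of geometrically increasing sizes, cheapest lot first. A change of bid can make a large lot dearer than several small ones, and thereby bring them into the purchase. Each lot therefore carries a reserve of extra tasks, which it gives up when this happens.

**The reserve plan.** Given a clear pilot, let $k=n-|\hat S|$ and $\beta=2k+1$. If $k=0$, the plan is empty. Otherwise proceed as follows.

1. For $j\notin\hat S$, let $S_j$ be the first set of $\hat{\mathcal F}$ containing $j$, and let $p_j=b(S_j)-b(\hat S)$.
2. For each such $j$ and each $h=0,\dots,\lceil\log_\beta M\rceil$, form a *lot* $\xi=(j,h)$ with *size* $|\xi|=\beta^h$ and *price* $\beta^hp_j$. Sort the lots by price, breaking ties in a fixed order.
3. Let $P$ be the shortest prefix whose sizes, summed worker by worker, form a vector in $K$.
4. The *reserve* of $\xi$ is twice the total size of all lots, in $P$ or not, that are smaller than $\xi$ and come after it.
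5. For each lot $\xi=(j,h)$ in $P$, give $S_j$ a number of tasks equal to $|\xi|$ plus the reserve of $\xi$.

The reserve of $\xi$ is at most $2k|\xi|/(\beta-1)=|\xi|$. Hence the plan has total weight at most $3k\beta M=O(\ell^2)$, and Lemmas 4.1 and 4.2 apply.

> **Algorithm 2 (PV-S)**
>
> 1. Round each bid up to a point $\bar b_i$ of the grid $\{1/m,2/m,\dots,1\}$.
> 2. Independently for each worker, set $b_i=\bar b_i$ with probability $1-1/T$. Otherwise *redraw* $b_i$ uniformly from the grid.
> 3. On the first $T-1$ tasks, run Algorithm 1 with the vector $b$ and the reserve plan.
> 4. On the last task, hire each worker $i$ independently with probability $1-b_i/\ell$.
> 5. Pay worker $i$ the amount $\bar b_i$ per task if his bid was kept, and $1+(T-1)\mathbf 1[b_i>\bar b_i]$ per task if it was redrawn.

For the small horizons on which $\mathcal N$ is hired throughout, every worker is paid 1 per task.

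### 5.3 Analysis of PV-S

Say that a set $S$ *involves* worker $i$ if $i\in S\triangle\hat S$. Let $z_i(b)$ be the weight that the reserve plan puts on sets involving $i$. It counts the tasks that an outsider gains or that an insider loses.

**Lemma 5.1.** *Fix a clear pilot. Obtain $b'$ from $b$ by raising $b_i$ if $i\notin\hat S$, or by lowering $b_i$ if $i\in\hat S$. Then $\hat S$ is unchanged and $z_i(b')\le z_i(b)$.*

**Proof.** Let $s=|b_i'-b_i|$, and let primes refer to $b'$. The quantity $b(S)-b(\hat S)$ rises by $s$ if $S$ involves $i$, and is otherwise unchanged. So $\hat S$ is unchanged and $\hat\Lambda'\subseteq\hat\Lambda$, whence $K'\supseteq K$. Also $p_j\le p_j'\le p_j+s$.

Call a lot of worker $j$ *charged* if $S_j$ involves $i$, and *still charged* if $S_j'$ involves $i$. An uncharged lot keeps its price. If $S'_j$ involves $i$, then it comes first after the largest possible increase, so it came first before. Thus a still charged lot $\xi$ is charged, and its price rises by exactly $s|\xi|$.

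Any lot that passes such a $\xi$ must rise in price by more than $s|\xi|$. This gives:

$(\ast)$ *If $\xi$ is still charged, and $\xi^*$ precedes $\xi$ under $b$ but follows it under $b'$, then $\xi^*$ is charged and larger than $\xi$.*

By $(\ast)$, no new lot enters the reserve of a still charged lot. So no lot of $P$ contributes more to $z_i(b')$ than to $z_i(b)$. It remains to account for the set $\mathcal D$ of still charged lots in $P'\setminus P$. These contribute at most $2\sum_{\xi\in\mathcal D}|\xi|$.

Suppose $\mathcal D\neq\emptyset$. Then $P\ne\emptyset$, because $K\subseteq K'$. Let $\xi^*$ be the lot of $P$ that comes last under $b'$. The new prefix ending at $\xi^*$ contains $P$, so its vector lies in $K'$, and so it contains $P'$. Hence every $\xi\in\mathcal D$ follows $\xi^*$ under $b$ and precedes it under $b'$.

By $(\ast)$, the lot $\xi^*$ is charged and larger than every lot of $\mathcal D$. Its old reserve therefore includes $2\sum_{\xi\in\mathcal D}|\xi|$. Under $b'$, either $\xi^*$ contributes nothing to $z_i$, or it is still charged and its reserve has lost this amount and gained nothing. In both cases the saving covers $\mathcal D$. $\square$

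**Lemma 5.2.** *For every $q\in\Theta$ and every $b_{-i}$, the expected number of tasks that worker $i$ receives in Steps 3 and 4 is nonincreasing in the grid point $b_i$.*

**Proof.** We first show that raising $b_i$ increases his expected share of the first $T-1$ tasks by at most a negligible amount. Condition on the pilot, whose law does not depend on $b$. The candidates in Stage 3 do not depend on $b$ either, so $\mathbf 1[i\in\tilde S]$ is nonincreasing in $b_i$.

- *Unclear pilot.* The allocation is monotone by this observation.
- *Clear but inaccurate pilot.* By Lemma 4.1(b), the expected allocation is $T\,\mathbb P(i\in\tilde S)+O(\ell^2)$. It can increase by at most $O(\ell^2)$, and this case has negligible probability.
- *Clear and accurate pilot.* By Lemma 4.1(a), up to a negligible error the expected allocation is $2m+z_i(b)$ if $i\notin\hat S$, and $T-1-z_i(b)$ if $i\in\hat S$. If the status of $i$ does not change, Lemma 5.1 applies. Otherwise he leaves $\hat S$, and his allocation falls from $T-O(\ell^2)$ to $O(\ell^2)$.

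On the last task, raising $b_i$ lowers his expected allocation by at least $1/(m\ell)$. This exceeds the negligible increase once $T$ passes a threshold depending only on $n$. $\square$

**Theorem 5.1.** *PV-S is admissible and truthful, and a truthful worker's utility is nonnegative in every realization. On every regular instance with $k$ outsiders,*
$$\limsup_{T\to\infty}\frac{R_T(q,c)}{\ln T}\le9k^2\,V(q,c).$$

**Proof.**

*Incentives.* Let $A(u)$ be the expected allocation of worker $i$ given $b_i=u$. It is nonincreasing by Lemma 5.2. Up to a constant independent of his bid, his expected utility is $1-1/T$ times
$$(\bar b_i-c_i)A(\bar b_i)+\frac1m\sum_{u>\bar b_i}A(u).$$
Moving $\bar b_i$ up by one grid step changes this expression by
$$(\bar b_i-c_i)\big(A(\bar b_i+1/m)-A(\bar b_i)\big).$$
The change is nonnegative when $\bar b_i<c_i$ and nonpositive otherwise. So the smallest grid point that is at least $c_i$ is optimal, and truthful bidding produces it. Each task is then paid at least $c_i$.

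*Admissibility.* The last task adds at most $n/\ell$ expected violations. This task and the redrawing together add $O(n^2)$ to the regret. Since $\bar b\to c$, Lemmas 4.1(c) and 4.2 apply.

*Regret.* If $k=0$, Lemma 4.2(b) gives the claim. Otherwise take a sufficient plan $\eta^*$ and put $x=(1+\varepsilon)\ell\,x(\eta^*)$. For large $T$, after an accurate pilot, we have $x\in K$ and $x_j\le M$ for all $j$. Let $v=\max_jp_j\max(x_j,1)$.

Each outsider $j$ has a lot of size at least $x_j$ and price at most $\beta v$. So every lot in $P$ has price at most $\beta v$. The prices of one worker's lots are geometric with ratio $\beta\ge3$, and the reserves at most double them. The cost of the plan under $b$ is therefore at most
$$k\cdot\tfrac32\cdot2\cdot\beta v\le9k^2v.$$

The gaps of feasible sets under $b$ and under $c$ agree up to a factor $1+o(1)$. Moreover,
$$x_j(\eta^*)\min_{S\in\mathcal F(q),\,S\ni j}g(S)\le\operatorname{cost}(\eta^*).$$
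Hence $v\le(1+\varepsilon+o(1))\,\ell\operatorname{cost}(\eta^*)+n$. Lemma 4.2(b) completes the proof, since $\eta^*$ and $\varepsilon$ are arbitrary. $\square$

### 5.4 Lower Bound for Truthful Mechanisms

Fix an error function, a profile $q$ and a set $I$. A mechanism has *ratio* $\rho$ if $\limsup R_T(q,c)/\ln T\le\rho V(q,c)$ whenever $(q,c)$ is regular with $S^*=I$.

Take an admissible truthful mechanism with ratio $\rho$, and finitely many such cost vectors. Applying Theorem 3.1 along a common subsequence gives sufficient plans $\eta(c)$ of cost at most $\rho V(q,c)$. Monotonicity of the allocation passes to the limit as follows.

**(M)** *Raising only the cost of an insider $i$ cannot decrease $\sum_{S\not\ni i}\eta_S(c)$.*

The next lemma turns these facts into a finite system of inequalities. In it, $X_y$ is the amount of testing of outsider $y$, and $p_y$ is its unit price. The set $W$ consists of *marked* outsiders, and testing any one of them suffices. We write $X_J=\sum_{y\in J}X_y$.

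**Lemma 5.3.** *Let $Y$ be a set of $k$ elements with weights $a_y>0$. Let $\mathcal U$ be a family of $h$-element subsets of $Y$, where $h\geq1$, and let $\mathcal J$ be any family of subsets of $Y$. There are an error function, a profile $q$ and a set $I$, with $n=3k+1+|\mathcal J|$ and $\mathcal N\setminus I=Y$, that have the following property.*

*Suppose an admissible truthful mechanism has ratio $\rho$, and let $\mathcal P\subset(0,\infty)^Y$ be finite. Then there are numbers $X_y(p,W)\ge0$, for $p\in\mathcal P$ and nonempty $W\subseteq Y$, such that:*

1. *$\sum_{y\in U}X_y(p,U)/a_y\ge1$ for $U\in\mathcal U$;*
2. *$\sum_yp_yX_y(p,W)\le2\rho\min_{y\in W}p_ya_y$;*
3. *$X_y(p,W\setminus\{y\})\ge X_y(p,W)$ for $y\in W$ and $|W|\ge2$;*
4. *$X_J(p,W)\ge X_J(p+s\mathbf 1_J,W)$ for $J\in\mathcal J$ and integers $s>0$ with $p+s\mathbf 1_J\in\mathcal P$.*

**Proof.**

*Workers.* Let $I$ consist of a worker $o$, workers $u_y,v_y$ for $y\in Y$, and workers $e_J$ for $J\in\mathcal J$. For $y\in Y$ and $U\in\mathcal U$, define
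$$G_y=(I\cup\{y\})\setminus\big(\{u_y,v_y\}\cup\{e_J:y\in J\}\big),$$
$$F_U=(I\cup U)\setminus\big(\{o\}\cup\{u_y:y\notin U\}\big).$$

*Error function.* Take $\alpha\le1/2$ and $q=(1/2,\dots,1/2)$. Choose $\theta_y\in(1/2,1)$ with $\mathrm{kl}(1/2,\theta_y)=1/a_y$. Put $f_S=0$ if $S$ contains $I$ or some $G_y$. Otherwise put
$$f_S(\lambda)=\min_{U\in\mathcal U:\,F_U\subseteq S}\ \max_{y\in U}\ \alpha(1+\theta_y-\lambda_y),$$
with $f_S=1$ if there is no such $U$. This function is monotone and Lipschitz. At $q$, the feasible sets are the supersets of $I$ and of the sets $G_y$. The set $F_U$ becomes feasible exactly when $\lambda_y>\theta_y$ for all $y\in U$.

*Costs.* Let $1/\omega$ be a large integer, $\delta=\omega\min_{p\in\mathcal P,\,y}p_y$ and $Z=2|\mathcal J|+k+3$. For each $p$, each $W$ and each $\zeta\in\{1,1+\omega,\dots,2\}^{\mathcal J}$, set
$$c_y=Z,\qquad c_{u_y}=1-\delta\mathbf 1[y\in W],\qquad c_{e_J}=\zeta_J,$$
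$$c_{v_y}=Z-1-\sum_{J\ni y}\zeta_J-\omega p_y,\qquad c_o=hZ-(k-h)+\delta/2.$$
For small $\omega$, all costs lie in $[1/2,hZ+1]$. We rescale them into $[0,1]$ by one common factor, which affects no ratio and is suppressed. Then
$$g(G_y)=\omega p_y+\delta\mathbf 1[y\in W]\in[\omega p_y,2\omega p_y],\qquad g(F_U)=\delta\big(|W\setminus U|-\tfrac12\big).$$
Proper supersets of $I$, $G_y$ or $F_U$ have gap at least $1/4$. So each instance is regular with $S^*=I$.

*Plans.* A plan is sufficient exactly when $\sum_{y\in U}x_y/a_y\ge1$ for all $U\in\mathcal U$ that contain $W$. In particular, weight $a_y$ on $G_y$ is sufficient for any $y\in W$. Hence $V\le2\omega\min_{y\in W}p_ya_y$.

It follows that, as $\omega\to0$, the mechanism's plans put weight $O(1)$ on each $G_y$ and total weight $O(\omega)$ on all other sets. Let $X_y(p,W)$ be the average of $\eta_{G_y}$ over $\zeta$. Then (2) holds, and (1) holds up to $O(\omega)$.

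*Monotonicity.* Removing $y$ from $W$ raises the cost of $u_y$ and changes no other cost. Among the sets $G_{y'}$, only $G_y$ omits $u_y$. So (M) gives (3) up to $O(\omega)$.

Replacing $(p,\zeta_J)$ by $(p+s\mathbf 1_J,\ \zeta_J-s\omega)$ lowers the cost of $e_J$ and changes no other cost. The set $G_y$ omits $e_J$ exactly when $y\in J$. The shift matches all but an $O(\omega)$ fraction of the grid with grid points. So (M), averaged over $\zeta$, gives (4) up to $O(\omega)$.

A limit point of $X$ as $\omega\to0$ satisfies (1)–(4) exactly. $\square$

**Theorem 5.2.**

*(a) For every $k\ge2$, there is an example with $k$ outsiders and $n=3k+1$ in which every admissible truthful mechanism has ratio at least $(k-1)/4$.*

*(b) For infinitely many $k$, there is an example with $k$ outsiders in which every admissible truthful mechanism has ratio $\Omega(k^2/\log^3k)$.*

**Proof.** (a) Let $\mathcal U$ consist of all pairs, let $\mathcal J=\emptyset$, and let all weights and prices equal 1. By (1) and (3),
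$$X_y(p,\{y'\})+X_{y'}(p,\{y\})\ge1\qquad\text{for }y\ne y'.$$
Summing over pairs and using (2) gives $\binom k2\le2\rho k$.

(b) We apply the argument of (a) twice, and use (4) to feed the excess testing from the first application into the second.

Fix $d\ge2$. Let $L=O(\log d)$ be the least positive integer with $2^L\ge4d^2(L+2)$, and let $\varepsilon=2^{-L}/d$. Split $Y$ into classes $Y_0,\dots,Y_L$ of size $2d$, so that $k=2d(L+1)$. Put $a_y=2^{-j}$ on $Y_j$. Let $\mathcal U$ consist of the sets with exactly two members in each class, and let $\mathcal J$ consist of all subsets of $Y$. Take $\mathcal P=\{\varepsilon,\varepsilon+1,\dots,\varepsilon+L+1\}^Y$. We may assume that $\rho\le d^2$.

Independently in each class, choose a uniformly random set $D_j\subset Y_j$ of size $d+1$ and a uniformly random pair $U_j\subset D_j$. Set
$$U=\bigcup_jU_j,\qquad p_y=\varepsilon+(j+1)\mathbf 1[y\in D_j]\ \ (y\in Y_j),\qquad w_j=\mathbb E\,X_{U_j}(p,U).$$

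- **Some class other than $Y_0$ is used.** By (1), $\sum_j2^jw_j\ge1$. By (2), applied with a marked worker of $Y_L$, we have $w_0\le2\rho(L+2)2^{-L}\le1/2$. So we can fix $j\ge1$ with $w_j\ge2^{-j}/(2L)$.

- **First amplification.** Choose $y$ uniformly from $U_j$, and let $W=U\setminus\{y\}$. Given $(p,W)$, the worker $y$ is uniform among the $d$ members of $D_j\setminus W$. Therefore, by (3),
$$\mathbb E\,X_{D_j}(p,W)\ge d\,\mathbb E\,X_y(p,W)\ge dw_j/2.$$

- **Transfer to the previous class.** Let $J=U_{j-1}\cup D_j$ and $p'=p-j\mathbf 1_J$. By (4), $\mathbb E\,X_J(p',W)\ge dw_j/2$. Under $p'$, the marked pair $U_{j-1}$ has price $\varepsilon$, while the members of $D_j$ have price above 1. So (2) gives $X_{D_j}(p',W)\le2\rho\varepsilon$, and hence
$$\mathbb E\,X_{U_{j-1}}(p',W)\ge dw_j/2-2\rho\varepsilon.$$

- **Second amplification.** Let $E$ be the set of $d+1$ workers of $Y_{j-1}$ that have price $\varepsilon$ under $p'$. Choose $y'$ uniformly from $U_{j-1}$, and let $W'=W\setminus\{y'\}$. Given $(p',W')$, the worker $y'$ is uniform among the $d$ members of $E\setminus W'$. By (3) again,
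$$\mathbb E\,X_E(p',W')\ge\frac d2\Big(\frac{dw_j}2-2\rho\varepsilon\Big)=\frac{d^2w_j}4-\rho2^{-L}.$$

One member of $E$ is still marked, so (2) gives $X_E(p',W')\le4\rho2^{-j}$. Combining the last two bounds yields $5\rho2^{-j}\ge d^2w_j/4$. Therefore
$$\rho\ge\frac{d^2}{40L}=\frac{k^2}{160L(L+1)^2}.\qquad\square$$

## 6 Illustrative Examples

### 6.1 The Cost of Hiring Everybody

Take three workers, with $f_S(q)=1-\max_{i\in S}q_i$, $f_\emptyset=1$ and $\alpha=1/4$. Let $q=(0.9,0.5,0.5)$ and $c=(2\omega,\omega,1)$ for a small $\omega>0$.

The optimal set is $\{1\}$. Only worker 2 needs testing, and the set $\{1,2\}$ tests him at gap $\omega$. So $V=\omega/\mathrm{kl}(1/2,3/4)$, and PV-S has regret at most $(36V+o(1))\ln T$.

Now run CCB-S at the confidence level $1/T$ used in its regret bound. Its confidence radius after $t$ tasks is $\sqrt{\ln(6T)/(2t)}$, so it cannot certify any set while $t<8\ln T$. It therefore spends at least $8\ln T$ on worker 3, however small $\omega$ is.

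### 6.2 The Knapsack Constraint

The error functions of Section 5.4 were built for the purpose. A polynomial loss also occurs for the function $f_S(q)=\exp(-\epsilon\sum_{i\in S}(2q_i-1))$ of [1]. Give worker $i$ the weight $a_i=2q_i-1$. A set is then feasible exactly when its weight $a(S)$ exceeds the threshold $\ln(1/\alpha)/\epsilon$.

**Theorem 6.1.** *For every $k\ge3$, there are a threshold and qualities, with $k$ outsiders and $n=4k+1$, for which every admissible truthful mechanism has ratio greater than $\sqrt k/10$.*

**Proof.**

*Workers.* Take outsiders $y\in Y$ with weights in $(\frac1{2k},\frac1k)$, and insiders $u_y$ with weights in $(0,\frac1{2k^2})$. Choose these $2k$ weights linearly independent over $\mathbb Q$. Consider the following $2k+1$ swaps, applied to the set $I$ of insiders:

- $G_y$ adds $y$ and removes $u_y$;
- $G_0$ adds all of $Y$;
- $F_y$ adds $y$ and removes every $u_{y'}$ with $y'\ne y$.

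Each swap also removes an insider of its own, its *pad*. The pad's weight, which lies in $(0,1)$, is chosen so that the swap preserves total weight. We identify each swap with the set it produces.

By linear independence, a set has weight $a(I)$ exactly when it arises from pairwise disjoint swaps. These *neutral* sets are $I$, $G_0$, the sets $F_y$, and the combinations of swaps $G_y$. Call every other set *heavy* or *light*, according to its weight.

*Costs.* Let $c^0$ equal the weights, except that the pads' costs are adjusted to give
$$g(G_y)=\omega,\qquad g(G_0)=\omega\sqrt k,\qquad g(F_y)=-\omega/2.$$
Obtain $c^y$ from $c^0$ by lowering the cost of $u_y$ by $\omega$. At $c^y$, the set $F_y$ is the only neutral set with a negative gap, and $g(G_y)=2\omega$. Fix $\omega$ so small that, at all these cost vectors, heavy sets have gap at least $k\omega$ and light sets have negative gap.

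*Threshold.* Keeping the costs fixed, add $2\Delta$ to the weight of the pad of each $F_y$. Put the threshold $\Delta$ below the new weight of $I$. For small $\Delta$, the feasible sets are the heavy sets and the neutral sets other than the $F_y$. All the instances are regular with $S^*=I$.

Each $F_y$ falls short of the threshold by $\Delta$. Ruling it out requires exactly that $x_y\ge\tau_y=1/\mathrm{kl}(q_y,q_y+\Delta/2)$. As $\Delta\to0$, we have $\tau=\min_y\tau_y\to\infty$. Eventually every $\tau_y\le2\tau$, since $q_y\in(1/2,2/3)$.

Light sets fall short by an amount bounded away from zero, so weight $O(1)$ on $\mathcal N$ rules them all out. Using $G_y$ at $c^y$ and $G_0$ at $c^0$, we obtain for small $\Delta$
$$V(q,c^y)\le5\omega\tau,\qquad V(q,c^0)\le3\omega\sqrt k\,\tau.$$

*Monotonicity.* Suppose $\rho\le\sqrt k/10$. At $c^y$, every feasible set containing both $y$ and $u_y$ has gap at least $\omega\sqrt k$. So the mechanism's plan puts weight at most $5\rho\tau/\sqrt k\le\tau/2$ on such sets. Since $x_y\ge\tau$, it puts weight at least $\tau/2$ on sets that omit $u_y$. By (M), the same holds at $c^0$, for every $y$.

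At $c^0$, the gap of a feasible set is at least $\omega$ times the number of workers $u_y$ that it omits. Hence $k\omega\tau/2\le3\rho\omega\sqrt k\,\tau$. This gives $\rho\ge\sqrt k/6$, a contradiction. $\square$

## 7 Summary and Future Work

In the worst case over error functions, eliciting the costs multiplies the optimal regret of an Assured Accuracy Bandit by $\tilde\Theta(k^2)$. The bids decide which sets must be ruled out, so a monotone mechanism has to run tests that would be useful only at other bids.

Several questions remain open.

- In terms of the total number of workers, we have placed the factor only between $\Omega(n)$ and $O(n^2)$. For knapsack constraints it lies between $\Omega(\sqrt n)$ and $O(n^2)$.
- We do not know whether a polynomial factor is attainable with ex-post truthfulness, or with failure probability $1/T$ on each individual task.
- PV-S is not computationally efficient, and its lower-order terms depend on the instance. An efficient version with finite-horizon bounds would be needed in practice.
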